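\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\al}{\alpha_{t-}}
\newcommand{\pf}{\operatorname{pf}}

\begin{document}

\title{Long-run mean-variance portfolio selection under regime-switching-induced stock price shocks:\\ a tug-of-war between regimes}
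\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi and Xu solved the mean-variance problem in a market where stock prices jump when the regime changes. We ask how fast the slope of their efficient frontier grows with the horizon, and what positions this growth requires. We answer both questions for time-independent coefficients and a constant interest rate. The results hold without trading constraint and, if the micro-level jumps have finitely many sizes, under no-shorting. The vector of exponential growth rates is the least solution of a finite system of max-min inequalities. Some of these involve optimized Perron eigenvalues. The others are those of a tug-of-war game, and can force one rate to be the midpoint of two others. The rate may depend on the initial regime even for an irreducible Markov chain. The tug-of-war can be active only in a regime with degenerate Brownian covariance. Where it is active, the optimal position grows exponentially with the horizon, at an exponent that we determine, and constant-proportion strategies miss the optimal rate. We also find the rates under every exponential cap on the proportions. Finally, every stopping simple stochastic game is encoded in the rates of an unconstrained arbitrage-free market with one stock, which earns a risk premium in one regime only.
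\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Ma} was carried over to dynamic markets by Li and Ng \cite{LN} and Zhou and Li \cite{ZL}, through stochastic linear-quadratic (LQ) control. Li, Zhou and Lim \cite{LZL} added a no-shorting constraint, and Zhou and Yin \cite{ZY} let a Markov chain modulate the coefficients. Shi and Xu \cite{SX} recently allowed each change of regime to move the stock prices as well. The Riccati equation of \cite{ZY} is linear, whereas that of \cite{SX} is a coupled nonlinear system. With a deterministic interest rate, its solution gives the slope $\mathrm{SR}_i(T)$ of the efficient frontier, which is the best Sharpe ratio over a horizon $T$ from regime $i$. See \v Cern\'y and Kallsen \cite{CK} for this relation in general markets.

In this paper, we study the long-run growth rate
\[
\Lambda_i=\lim_{T\to\infty}\frac1T\log\big(1+\mathrm{SR}_i(T)^2\big)
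\]
and the portfolios that achieve it. In the model of \cite{ZY}, with constant coefficients and an irreducible chain, there is little to ask. The number $-\Lambda_i$ is a Perron eigenvalue and does not depend on $i$. The optimal portfolio is a constant multiple, in each regime, of the gap between wealth and a target.

All three statements can fail once switches move prices, for two reasons. First, the investor may hold a position that closes the gap exactly when a given switch occurs. Whatever follows that switch then ceases to matter, so that she has in effect deleted an edge of the chain. Second, she may have access to a \emph{pure bet}, a portfolio that earns a drift and is exposed only to certain switches. Suppose that a pure bet leads to a regime of rate $D$, and that a switch to a regime of lower rate $U$ cannot be deleted. It turns out that she takes a position of size about $e^{(D-U)T/2}$ and obtains the rate $(U+D)/2$, whatever the intensities of the two switches.

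We prove that these two effects determine the rates completely. We assume time-independent coefficients and a constant interest rate. Under no-shorting we also assume finitely many micro-level jump sizes, and the rates are indexed by the regime and the sign of the gap. No irreducibility and no nondegeneracy beyond that of \cite{SX} is required.
\begin{itemize}
\item The vector $\Lambda$ is the least solution of a finite system of max-min inequalities. The same holds under any exponential cap on the ratio of the position to the gap (Theorems \ref{rates} and \ref{general}).
\item The growth exponent of the optimal ratio is given by a formula in $\Lambda$. Constant ratios approach all the optimal rates if and only if all these exponents vanish (Theorems \ref{positions} and \ref{general}).
\item Without trading constraint, we characterize the shocks for which the rate is independent of the initial regime whatever the drifts (Corollary \ref{forget}). We also realize the values of any stopping simple stochastic game as the numbers $\Lambda_i-1$ of a one-stock market (Theorem \ref{games}).
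\end{itemize}

Control problems with jumps at switching times were studied by Zhang, Elliott and Siu \cite{ZES}. After \cite{SX}, Wu, Li, Xiong and Zhang \cite{WLXZ} treated a finite-horizon LQ problem of this kind with an MV application. Ding, Wu, Xiong and Zhang \cite{DWXZ} treated an infinite-horizon running cost by algebraic Riccati equations. Turnpike results for regime-switching LQ problems, such as those of Mei, Wang and Yong \cite{MWY}, rest on the convergence of the Riccati solution to a stationary one. Here the normalized solution typically tends to zero, and the portfolio is governed by the relative speeds of its components.

Growth rates of order-preserving homogeneous systems have their own literature. For multiplicative Markov decision chains with finitely many actions, stationary policies attain the optimal rates, which are therefore Perron eigenvalues; see Howard and Matheson \cite{HM}, Rothblum \cite{Ro} and Sladk\'y \cite{Sl}. Our action set is unbounded, and stationary policies can be strictly worse. Neyman \cite{Ne} and Bolte, Gaubert and Vigeral \cite{BGV} proved that growth rates exist for semialgebraic, and more generally definable, nonexpansive maps. We borrow their argument for existence; our contribution is the identification of the rates and the positions. The midpoint rule is that of Richman games \cite{LLPSU} and of tug-of-war \cite{PSSW}, and our comparison proof adapts the usual maximum principle for such equations. The closest precedent that we know for its appearance in a quadratic problem is the correspondence of Allamigeon, Gaubert and Skomra \cite{AGS} between generic nonarchimedean semidefinite programs and stochastic games.

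Section \ref{sec:pf} describes the market and defines the rates. Section \ref{sec:free} presents the results without trading constraint. Section \ref{sec:noshort} treats no-shorting, and proves the main theorems in a form that covers both cases. Section \ref{sec:con} concludes.

\section{Problem formulation and the growth rates}\label{sec:pf}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for a vector of ones, and $a^\pm=\max\{\pm a,0\}$. Vectors are ordered componentwise. We set $\min\emptyset=+\infty$ and $\max\emptyset=\sup\emptyset=-\infty$.

For a square matrix $B$ with nonnegative off-diagonal entries, $\pf(B)$ denotes its Perron eigenvalue, the largest real part of an eigenvalue. Recall that $e^{\tau B}$ has nonnegative entries for $\tau\geq0$. Also, $B\xi\leq c\xi$ for some strictly positive vector $\xi$ implies $\pf(B)\leq c$.

\subsection{Problem formulation}

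We use the market of \cite{SX}. The regime $\alpha$ is a Markov chain on $\cM=\{1,\dots,\ell\}$ with generator $(q^{ij})$. Its switches from $i$ to $j$ are triggered by a Poisson process $N^{ij}$ of intensity $q^{ij}$. Independently of these, there are a Brownian motion $W$ and Poisson random measures $\Phi_1,\dots,\Phi_{n_2}$, with finite intensity measures $\nu_k$ on a mark space $\cE$. The compensated measures $\tilde\Phi_k$ drive the micro-level jumps.

A portfolio is a square-integrable predictable process $\pi$ with values in $\Pi=\R^m$ (no constraint) or $\Pi=\R^m_+$ (no-shorting). Starting from $X_0=x_0$ and $\alpha_0=i_0$, wealth follows
\begin{align*}
\dd X_t={}&(rX_{t-}+\pi_t^\top\mu^{\al})\dd t+\pi_t^\top\sigma^{\al}\dd W_t\\
&+\sum_k\int_\cE\pi_t^\top\beta_k^{\al}(e)\,\tilde\Phi_k(\mathrm dt,\mathrm de)
+\sum_{j\neq\al}\pi_t^\top\gamma^{\al,j}\dd N_t^{\al j}.
\end{align*}
The vector $\gamma^{i,j}\in\R^m$ is the relative price shock at a switch from $i$ to $j$. Put
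\[
C^i=\sigma^i(\sigma^i)^\top+\sum_k\int_\cE\beta^i_k(\beta^i_k)^\top\dd\nu_k .
\]
The following assumption is in force throughout.

\begin{assmp}\label{assu}
The coefficients do not depend on time, and $r$ is a constant. The components of $\beta_k^i$ and $\gamma^{i,j}$ are bounded and exceed $-1$. For each $i$, the matrix $C^i+\sum_{j\neq i}q^{ij}\gamma^{i,j}(\gamma^{i,j})^\top$ is positive definite. If $\Pi=\R^m_+$, each function $\beta^i_k$ takes finitely many values.
\end{assmp}

The MV problem is to minimize $\mathrm{Var}(X_T)$ subject to $\E[X_T]=z$, where $z>x_0e^{rT}$. It is solved through the LQ problem of minimizing $\E[Y_T^2]$, where $Y_t=X_t-\lambda e^{-r(T-t)}$ is the \emph{gap} to a target $\lambda\in\R$.

\subsection{The growth rates}

Write the Riccati solutions $P$ and $P_\pm$ of \cite{SX} in terms of the time to maturity $\tau$, and multiply them by $e^{-2r\tau}$. Both equations then take the form
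\begin{equation}\label{ric}
\dot p_s=F_s(p):=\min_{v\in\Pi}\sum_{s'\in\cS}A_{ss'}(v)\,p_{s'},\qquad p_s(0)=1,\quad s\in\cS,
\end{equation}
on a finite set $\cS$ of \emph{states}. If $\Pi=\R^m$, then $\cS=\cM$ and
\begin{equation}\label{Afree}
A_{ii}(v)=q^{ii}+2v^\top\mu^i+v^\top C^iv,\qquad A_{ij}(v)=q^{ij}(1+v^\top\gamma^{i,j})^2\quad(j\neq i).
\end{equation}
If $\Pi=\R^m_+$, a state $s=(i,\varepsilon)\in\cM\times\{+,-\}$ also records the sign of the gap, and
\begin{align}
\sum_{s'}A_{ss'}(v)p_{s'}={}&\Big[q^{ii}-\sum_k\nu_k(\cE)+2\varepsilon v^\top\Big(\mu^i-\sum_k\int_\cE\beta^i_k\dd\nu_k\Big)+|v^\top\sigma^i|^2\Big]p_s\nonumber\\
&+\sum_k\int_\cE g_i(1+\varepsilon v^\top\beta^i_k)\dd\nu_k+\sum_{j\neq i}q^{ij}g_j(1+\varepsilon v^\top\gamma^{i,j}),\label{Acone}
\end{align}
where $g_j(a)=p_{(j,\varepsilon)}(a^+)^2+p_{(j,-\varepsilon)}(a^-)^2$.

We say that $\pi$ has \emph{proportion} $v_t$ if $\pi_t=v_tY_{t-}$ in the first case, and if $\pi_t=v_t|Y_{t-}|$ in the second. Let $\hat v_s(\tau)$ be the minimizer in \eqref{ric} at $p=p(\tau)$. We recall the content of \cite[Theorems 3.2, 3.3, 4.2 and 4.3]{SX}. The optimal proportion at time $t$ in state $s$ is $\hat v_s(T-t)$. If the MV problem is feasible, then its solution satisfies
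\begin{equation}\label{frontier}
\mathrm{Var}(X^*_T)=\frac{p_s(T)}{1-p_s(T)}\,(z-x_0e^{rT})^2,\qquad
|\pi_0^*|=\frac{ze^{-rT}-x_0}{1-p_s(T)}\,|\hat v_s(T)|,
\end{equation}
with $s=i_0$ or $s=(i_0,-)$, respectively. In particular, $1+\mathrm{SR}_{i_0}(T)^2=1/p_s(T)$.

To measure how much large positions matter, we also consider caps. For $\eta\in(0,\infty)$ let $\Pi^\eta_\tau=\{v\in\Pi:|v|\leq e^{\eta\tau}\}$, and let $\Pi_\tau^\infty=\Pi$. Define $F^\eta(\tau,p)$ and $p^\eta(\tau)$ by \eqref{ric} with $\Pi^\eta_\tau$ in place of $\Pi$.

For finite $\eta$, the function $p^\eta$ gives the value of the LQ problem over proportions $v_t\in\Pi^\eta_{T-t}$. Indeed, let $s_t$ be the current state. By It\^o's formula, the process $e^{2r(T-t)}p^\eta_{s_t}(T-t)Y_t^2$ has drift
\[
e^{2r(T-t)}Y_t^2\Big(\sum_{s'}A_{s_ts'}(v_t)p^\eta_{s'}(T-t)-\dot p^\eta_{s_t}(T-t)\Big).
\]
This is nonnegative and vanishes at the minimizer. The local martingale part is a martingale, since $Y$ solves a linear equation with bounded coefficients.

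The objects of this paper are the \emph{growth rates}
\begin{equation}\label{defrate}
\Lambda^\eta_s=-\lim_{\tau\to\infty}\frac1\tau\log p^\eta_s(\tau),\qquad s\in\cS,\quad\eta\in(0,\infty].
\end{equation}
We omit the superscript $\eta$ when $\eta=\infty$.

\section{Long-run MV portfolio selection without trading constraint}\label{sec:free}

Let $\Pi=\R^m$. The switches to which a proportion $v$ leaves the investor exposed in regime $i$ form the set
\[
E_i(v)=\{j\neq i:A_{ij}(v)>0\}.
\]
The set of \emph{pure bets} in regime $i$, and the set of switches to which a pure bet $w$ is exposed, are
\[
\cW_i=\{w\in\R^m:C^iw=0,\ w^\top\mu^i<0\},\qquad E^0_i(w)=\{j\neq i:q^{ij}w^\top\gamma^{i,j}\neq0\}.
\]
By Assumption \ref{assu}, $E_i^0(w)\neq\emptyset$ for $w\in\cW_i$. For a real vector $x$ indexed by the states, define
\begin{equation}\label{UD}
U_i(x)=\max_{v\in\Pi}\ \min_{j\in E_i(v)}x_j\in(-\infty,\infty],\qquad
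D_i(x)=\max_{w\in\cW_i}\ \min_{j\in E_i^0(w)}x_j\in[-\infty,\infty).
\end{equation}
Only finitely many sets occur here, so the maxima are attained whenever they range over a nonempty set. Both maps preserve order and commute with the addition of constants.

For a nonempty set $S$ of states and $\mathbf v=(v_i)_{i\in S}\in\Pi^S$, let $A_S(\mathbf v)=(A_{ij}(v_i))_{i,j\in S}$. For a set $G$ disjoint from $S$, define the \emph{block rate}
\begin{equation}\label{theta}
\theta(S,G)=\sup\big\{-\pf(A_S(\mathbf v)):\ E_i(v_i)\subset S\cup G\text{ for all }i\in S\big\}\in[-\infty,\infty].
\end{equation}
It is the best rate that constant proportions achieve within $S$, if exits to $G$ cost nothing and all other exits must be deleted. Now consider the finite system
\begin{align}
x_i&\geq\min\Big\{\theta(S,G),\ \min_{j\in G}x_j\Big\}&&\text{for all disjoint $S,G$ and all }i\in S,\label{block}\\
x_i&\geq\min\Big\{D_i(x),\ \frac{U_i(x)+D_i(x)}2,\ U_i(x)+\eta\Big\}&&\text{for all $i$ with }\cW_i\neq\emptyset.\label{tug}
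\end{align}

\begin{thm}\label{rates}
Let Assumption \ref{assu} hold, and let $\eta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] The limits \eqref{defrate} exist and are finite, and $\Lambda^\eta$ is the least real solution of \eqref{block}--\eqref{tug}.
\item[(ii)] For every $i$,
\begin{equation}\label{balance}
\kappa_i^\eta:=\big(\Lambda^\eta_i-U_i(\Lambda^\eta)\big)^+=\min\Big\{\big(D_i(\Lambda^\eta)-\Lambda^\eta_i\big)^+,\ \eta\Big\}.
\end{equation}
In particular, $\kappa_i=\frac12(D_i(\Lambda)-U_i(\Lambda))^+$.
\item[(iii)] Each component of $\Lambda$ is a block rate, or is the midpoint of a strictly smaller and a strictly larger component. Consequently, it is a convex combination of finite block rates with rational weights.
\end{enumerate}
\end{thm}

Constant proportions $\mathbf v$ give $\E[Y_T^2]=e^{2rT}(e^{TA_{\cS}(\mathbf v)}\mathbf 1)_iY_0^2$ from state $i$. The middle factor decays at the rate $-\pf(A_S(\mathbf v))$, where $S$ consists of $i$ and the states reachable from it through the sets $E_j(v_j)$. Enlarging $S$ cannot decrease $\pf(A_S(\mathbf v))$. So the supremum of the rates of constant proportions is
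\[
\Lambda_i^{\rm c}:=\max_{S\ni i}\theta(S,\emptyset).
\]

\begin{thm}\label{positions}
Under Assumption \ref{assu}, the following statements hold.
\begin{enumerate}
\item[(i)] For every $i$, $\ \lim_{\tau\to\infty}\tau^{-1}\log(1+|\hat v_i(\tau)|)=\kappa_i$.
\item[(ii)] For every $i$, $\ \Lambda_i^{\rm c}\leq\Lambda_i-\kappa_i$. Moreover, $\Lambda^{\rm c}=\Lambda$ if and only if $\kappa=0$.
\item[(iii)] For every $i$ and $\eta\in(0,\infty)$, $\ \Lambda_i^\eta\leq\Lambda_i-(\kappa_i-\eta)^+$. Moreover, $\Lambda^\eta=\Lambda$ if and only if $\eta\geq\max_i\kappa_i$.
\end{enumerate}
\end{thm}

Both theorems are special cases of Theorem \ref{general}, and are proved with it. Note that $\Lambda\geq0$, by \eqref{block} with $S=\cS$ and $\mathbf v=0$. Thus $\kappa_i>0$ implies $\Lambda_i>0$. By \eqref{frontier}, the initial position per unit of discounted expected gain is then $e^{(\kappa_i+o(1))T}$.

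\begin{remark}
For $\eta=\infty$, the right-hand side of \eqref{tug} is the value of one round of a tug-of-war. The investor names $v$ and a pure bet $w$. An opponent picks $j\in E_i^0(w)$ and $j'\in E_i(v)\cup E^0_i(w)$. A fair coin decides whether the payoff is $x_j$ or $x_{j'}$.

Here is a heuristic reason why the coin is fair. The proportion $v+Mw$ closes the gap at a speed of order $M$, and costs $e^{-U\tau}+M^2e^{-D\tau}$ per unit of time through the switches. Hence $p_i\approx M^{-1}e^{-U\tau}+Me^{-D\tau}$, which is smallest for $M=e^{(D-U)\tau/2}$.
\end{remark}

\begin{remark}\label{nondeg}
If every $C^i$ is positive definite, there are no pure bets. Then $\kappa=0$ and $\Lambda=\Lambda^{\rm c}$, but the rates can still differ. Take one stock and two regimes, with $q^{12},q^{21},C^1,C^2>0$ and $\gamma^{1,2}\neq0$. Suppose that
\[
\theta(\{1\},\emptyset)=q^{12}+\frac{2\mu^1}{\gamma^{1,2}}-\frac{C^1}{(\gamma^{1,2})^2}\ >\ q^{21}+\frac{(\mu^2)^2}{C^2}=\theta(\{2\},\{1\}).
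\]
This is an open condition on the coefficients. By \eqref{block}, $\Lambda_1\geq\theta(\{1\},\emptyset)$. On the other hand, $\dot p_2\geq-\theta(\{2\},\{1\})p_2$. Hence $\Lambda_1>\Lambda_2$.
\end{remark}

The next result says what replaces irreducibility. Call $S\subset\cM$ \emph{sealable} if, for each $i\in S$, the linear equations
\[
1+v^\top\gamma^{i,j}=0\qquad(j\notin S,\ q^{ij}>0)
\]
have a common solution $v\in\R^m$. Without shocks, the sealable sets are the closed sets of the chain.

\begin{cor}\label{forget}
Let Assumption \ref{assu} hold, and fix all coefficients other than the drifts. Then $\Lambda_1=\dots=\Lambda_\ell$ for every choice of $\mu^1,\dots,\mu^\ell$ if and only if no nonempty proper subset of $\cM$ is sealable.
\end{cor}

\begin{proof}
Let $S$ be the set on which $\Lambda$ is largest. For $i\in S$ we have $D_i(\Lambda)\leq\Lambda_i$, so \eqref{balance} gives $U_i(\Lambda)\geq\Lambda_i$. This means that $E_i(v)\subset S$ for some $v$. Hence $S$ is sealable, which proves sufficiency.

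Conversely, let $S$ be nonempty, proper and sealable. For $i\in S$, choose $v_i\neq0$ with $E_i(v_i)\subset S$. This is possible because, if $v_i=0$ works, then every vector does. Put $\mu^i=-Lv_i/|v_i|^2$ for $i\in S$, and $\mu^j=0$ for $j\notin S$. Then $A_S(\mathbf v)$ is a fixed matrix minus $2L$ times the identity. By \eqref{block}, the rates on $S$ tend to infinity with $L$. For $j\notin S$ we have $\dot p_j\geq q^{jj}p_j$, so $\Lambda_j\leq-q^{jj}$ for all $L$.
\end{proof}

We next show that the tug-of-war does occur. Take one stock, no micro-level jumps, and regimes $i$ of the five types below. The regimes $i,j,j'$ are distinct. In the first four types, each listed switch has intensity $1$. In the last type, the intensities of the switches sum to $1$.
\[
\begin{array}{l|c|c|l|l}
\text{type of }i&\mu^i&\sigma^i&\text{switches and their shocks}&F_i(p)\\\hline
\mathsf{Low}(j)&0&1&\gamma^{i,j}=0&p_j-p_i\\
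\mathsf{Min}(j,j')&0&1&\gamma^{i,j}=\gamma^{i,j'}=0&p_j+p_{j'}-2p_i\\
\mathsf{Max}(j,j')&0&0&\gamma^{i,j}=1/2,\ \gamma^{i,j'}=-1/2&4p_jp_{j'}/(p_j+p_{j'})-2p_i\\
\mathsf{Tug}(j,j')&1/2&0&\gamma^{i,j}=-1/2,\ \gamma^{i,j'}=0&p_{j'}-p_i^2/p_j\\
\mathsf{High}&1&1&\text{all shocks equal to }1&-2p_i
\end{array}
\]
The last column follows from \eqref{Afree}. For $\mathsf{Tug}$, put $a=1-v/2$; the expression to be minimized is $-2ap_i+a^2p_j+p_{j'}$. For $\mathsf{High}$, it is $-2p_i+(1+v)^2(p_i+\sum_{j\neq i}q^{ij}p_j)$. In a regime of type $\mathsf{Tug}(j,j')$, the choices $v=2$ and $w=-1$ give
\begin{equation}\label{tugUD}
U_i(x)=x_{j'},\qquad D_i(x)=x_j .
\end{equation}

These markets satisfy Assumption \ref{assu}. The risk premium $\mu^i+\sum_{j\neq i}q^{ij}\gamma^{i,j}$ vanishes except in type $\mathsf{High}$, where $\sigma^i=1$. A bounded change of the drift of $W$ therefore yields an equivalent martingale measure on every finite horizon.

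We shall use one consequence of the variation of constants formula. If $\dot p_i=g-cp_i$ with $g(\tau)=e^{-(b+o(1))\tau}$, then
\begin{equation}\label{voc}
\Lambda_i=\min\{b,c\}.
\end{equation}

\begin{example}\label{walk}
Let $\ell\geq3$, and let $\alpha$ be the random walk on $\{1,\dots,\ell\}$ that moves to each neighbour with intensity $1$. Give regime $1$ the type $\mathsf{Low}(2)$ and regime $\ell$ the type $\mathsf{High}$. Give every other regime $i$ the type $\mathsf{Tug}(i+1,i-1)$. We claim that
\begin{equation}\label{walkrates}
\Lambda^\eta_i=1+(i-1)\min\Big\{\eta,\frac1{\ell-1}\Big\}\quad(i<\ell),\qquad\Lambda^\eta_\ell=2.
\end{equation}

The minimizers in regimes $1$ and $\ell$ are $0$ and $-1$, and they obey every cap. Hence $\Lambda^\eta_\ell=2$ and $\Lambda^\eta_1=\min\{1,\Lambda^\eta_2\}$. Put $d_i=\Lambda^\eta_i-\Lambda^\eta_{i-1}$. By \eqref{balance} and \eqref{tugUD},
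\begin{equation}\label{incr}
d_i^+=\min\{d_{i+1}^+,\eta\},\qquad1<i<\ell.
\end{equation}
Some $d_i$ is positive, so all are. It follows that $\Lambda^\eta_1=1$, that $d_2+\dots+d_\ell=1$, and that $d_2=\dots=d_{\ell-1}=\min\{d_\ell,\eta\}$. This proves \eqref{walkrates}.

Without a cap, this reversible chain thus has $\ell$ different rates, equally spaced in $[1,2]$. In every interior regime, the investor holds a position of size $e^{(1+o(1))T/(\ell-1)}$ in a stock whose risk premium there is zero.
\end{example}

A \emph{simple stochastic game} \cite{Co} is played on a finite directed graph with two terminal vertices, which pay $0$ and $1$. Every other vertex is labelled max, min or average, and has two successors. There the maximizer, the minimizer or a fair coin, respectively, chooses the next vertex. The game is \emph{stopping} if play terminates almost surely from every vertex under all stationary strategies.

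The value vector $\mathrm{val}$ of a stopping game is the unique real vector that equals the payoff at each terminal vertex, and the maximum, minimum or average over the successors elsewhere. To see uniqueness, suppose that the difference of two solutions has a positive maximum. The set where it is attained contains no terminal vertex. It contains both successors of each of its average vertices, and one successor of each of its other vertices. This contradicts the stopping property.

We may take the two successors of a vertex to be different from each other and from the vertex itself. In a stopping game, any vertex violating this can be contracted without changing the values.

\begin{thm}\label{games}
For every stopping simple stochastic game with $n$ vertices, there is a market satisfying Assumption \ref{assu}, with one stock and at most $3n$ regimes, that has the following properties. Its chain is irreducible. It admits an equivalent martingale measure on every finite horizon. The risk premium is nonzero in exactly one regime. The vertices are among the regimes, and without trading constraint
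\[
\Lambda_i=1+\mathrm{val}_i\qquad\text{for every vertex }i.
\]
The market has rational coefficients and is computable from the game in polynomial time.
\end{thm}

\begin{proof}
A max or min vertex with successors $j,j'$ becomes a regime of type $\mathsf{Max}(j,j')$ or $\mathsf{Min}(j,j')$. For an average vertex $i$ with successors $j,j'$, add two regimes $i'$ and $i''$, of types $\mathsf{Tug}(j,j')$ and $\mathsf{Tug}(j',j)$. Give $i$ itself the type $\mathsf{Max}(i',i'')$. The terminal vertex $i^*$ with payoff $1$ has type $\mathsf{High}$, with equal intensities to all other regimes. The other terminal vertex has type $\mathsf{Low}(i^*)$. Every regime leads to $i^*$ because the game is stopping, so the chain is irreducible.

It remains to compute the rates. Since $\|F(\mathbf 1)\|=2$, Lemma \ref{exist} below gives $\Lambda\leq2$, and we know that $\Lambda\geq0$. Clearly $\Lambda_{i^*}=2$. By \eqref{voc}, the rate is $1$ at the other terminal vertex. It is $\min\{\Lambda_j,\Lambda_{j'}\}$ in type $\mathsf{Min}(j,j')$, and $\max\{\Lambda_j,\Lambda_{j'}\}$ in type $\mathsf{Max}(j,j')$.

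Let $i$ have type $\mathsf{Tug}(j,j')$. By \eqref{balance} and \eqref{tugUD},
\[
(\Lambda_i-\Lambda_{j'})^+=(\Lambda_j-\Lambda_i)^+.
\]
If $\Lambda_j\geq\Lambda_{j'}$, this makes $\Lambda_i$ their midpoint. If $\Lambda_j<\Lambda_{j'}$, it gives $\Lambda_i\geq\Lambda_j$. Suppose that the last inequality is strict. Then $p_i/p_j$ is integrable, and $\dot p_i/p_i\geq-p_i/p_j$. This yields $\Lambda_i\leq0\leq\Lambda_j$, a contradiction. In both cases, therefore,
\[
\Lambda_i=\min\big\{\Lambda_j,\ \tfrac12(\Lambda_j+\Lambda_{j'})\big\}.
\]
The maximum of this expression and of the one with $j,j'$ exchanged is $\frac12(\Lambda_j+\Lambda_{j'})$. Thus $\Lambda-\mathbf 1$ satisfies the equations of the game at every vertex.
\end{proof}

In particular, deciding whether $\Lambda_i>3/2$ in a one-stock market is at least as hard as deciding whether the value of a stopping simple stochastic game exceeds $1/2$.

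\section{Long-run MV portfolio selection with no-shorting constraint}\label{sec:noshort}

We now treat $\Pi=\R^m_+$, in a form that also includes $\Pi=\R^m$. For an affine function $\phi$ on $\R^m$, let $\phi^0=\phi-\phi(0)$ be its linear part. We call \eqref{ric} a \emph{polyhedral system} if
\begin{equation}\label{poly}
A_{ss'}(v)=(c_s+2b_s^\top v)\mathbf 1_{\{s'=s\}}+\sum_{\phi\in\cL_{ss'}}\big(\phi(v)^+\big)^2,
\end{equation}
where $c_s\in\R$, $b_s\in\R^m$, and the $\cL_{ss'}$ are finite lists of affine functions with the following property.
\begin{itemize}
\item[(N)] For each $s$, the members of the lists $\cL_{ss'}$, $s'\in\cS$, taken together, split into pairs $\{\phi,-\phi\}$. Their linear parts have no common zero other than the origin.
\end{itemize}

Under Assumption \ref{assu}, the no-shorting system \eqref{Acone} is polyhedral. For $s=(i,\varepsilon)$, read $c_s$ and $b_s$ from the square bracket in \eqref{Acone}, and form the lists as follows.
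\begin{itemize}
\item Put each coordinate of $v^\top\sigma^i$, and its negative, in $\cL_{ss}$.
\item For each value $\beta$ that $\beta^i_k$ takes on a set of $\nu_k$-measure $a>0$, put $\sqrt a(1+\varepsilon v^\top\beta)$ in $\cL_{ss}$ and its negative in $\cL_{s,(i,-\varepsilon)}$.
\item For each $j\neq i$, put $\sqrt{q^{ij}}(1+\varepsilon v^\top\gamma^{i,j})$ in $\cL_{s,(j,\varepsilon)}$ and its negative in $\cL_{s,(j,-\varepsilon)}$.
\end{itemize}

For a polyhedral system, set
\begin{align*}
E_s(v)&=\{s'\neq s:A_{ss'}(v)>0\},\\
\cW_s&=\{w\in\Pi:b_s^\top w<0\text{ and }\phi^0(w)\leq0\text{ for all }\phi\in\cL_{ss}\},\\
E_s^0(w)&=\{s'\neq s:\phi^0(w)>0\text{ for some }\phi\in\cL_{ss'}\}.
\end{align*}
By (N), $E^0_s(w)\neq\emptyset$ for $w\in\cW_s$. Define $U_s$, $D_s$ and $\theta$ by \eqref{UD} and \eqref{theta}.

\begin{remark}
The system \eqref{Afree} is polyhedral too. Take $c_i=q^{ii}$ and $b_i=\mu^i$. Let $\cL_{ii}$ consist of the coordinates of $\pm(C^i)^{1/2}v$, and let $\cL_{ij}$ consist of $\pm\sqrt{q^{ij}}(1+v^\top\gamma^{i,j})$. The definitions above then reduce to those of Section \ref{sec:free}.
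\end{remark}

\begin{thm}\label{general}
All assertions of Theorems \ref{rates} and \ref{positions}, with states in place of regimes, hold for every polyhedral system with $\Pi=\R^m$ or $\Pi=\R^m_+$. In particular, they hold for the no-shorting problem under Assumption \ref{assu}.
\end{thm}

We need two lemmas. The first is a continuous-time version of the argument of \cite{Ne} and \cite[Theorem 3]{BGV}. It uses Wilkie's theorem \cite{Wi} that the real field with the exponential function is o-minimal. It also uses the monotonicity theorem \cite{vdD}: a real function of one variable that is definable in an o-minimal structure is eventually $C^1$ and monotone.

\begin{lemma}\label{exist}
For a polyhedral system and $\eta\in(0,\infty]$, the solution $p^\eta$ is global and positive, and the limits \eqref{defrate} exist in $\R$. There are strictly positive vectors $\xi(\tau)$ such that, as $\tau\to\infty$,
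\begin{equation}\label{xi}
-\frac1\tau\log\xi_s(\tau)\to\Lambda_s^\eta,\qquad\frac{F^\eta_s(\tau,\xi(\tau))}{\xi_s(\tau)}\to-\Lambda^\eta_s,\qquad s\in\cS.
\end{equation}
For $\eta=\infty$, we also have $|\dot p_s/p_s|\leq\|F(\mathbf 1)\|$.
\end{lemma}

\begin{proof}
By (N), the function minimized in \eqref{ric} is strongly convex in $v$, locally uniformly in $p>0$. As $0\in\Pi_\tau^\eta$, the minimizer is unique and is locally bounded in $p$, uniformly in $\tau$. Thus $F^\eta$ is continuous, and is locally bounded and locally Lipschitz in $p$, uniformly in $\tau$.

The vector $u=-\log p^\eta$ solves $\dot u=f(\tau,u)$ with $u(0)=0$, where
\[
f_s(\tau,u)=-\min_{v\in\Pi^\eta_\tau}\sum_{s'}A_{ss'}(v)e^{u_s-u_{s'}}.
\]
Since $A_{ss'}\geq0$ for $s'\neq s$,
\begin{equation}\label{mp}
u_s-y_s=\max_{s'}(u_{s'}-y_{s'})\quad\Longrightarrow\quad f_s(\tau,u)\leq f_s(\tau,y).
\end{equation}
Apply this to the largest and the smallest component of $u-y$. For any $C^1$ curve $y$, we get
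\begin{equation}\label{contr}
\frac{\mathrm d}{\mathrm d\tau}\|u-y\|\leq\|\dot y-f(\tau,y)\|\qquad\text{a.e.}
\end{equation}
The choice $y=0$ gives $\|u(\tau)\|\leq K\tau$, where $K=\sup_\tau\|f(\tau,0)\|<\infty$. So $u$ is global. For $\eta=\infty$ the equation is autonomous, and the choice $y=u(\cdot+h)$ gives $\|\dot u\|\leq\|\dot u(0)\|=\|F(\mathbf 1)\|$.

Freeze $\tau>0$, and consider the flow of the vector field $y\mapsto f(\tau,y)-y/\tau$. By \eqref{mp}, its forward trajectories are bounded, and it contracts the maximum norm at rate $1/\tau$. It therefore has a unique equilibrium $y(\tau)$. Comparison with $0$ in \eqref{mp} gives $\|y(\tau)\|\leq K\tau$.

The function $y$ is definable in the real exponential field, and so is its derivative. Hence $y$ is eventually $C^1$, and each $\dot y_s$ has a limit. This limit is finite because $y=O(\tau)$, and $y_s/\tau$ has the same limit. It follows that
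\[
\dot y-f(\tau,y)=\dot y-y/\tau\to0.
\]
By \eqref{contr}, $u-y=o(\tau)$. So the limits \eqref{defrate} exist, and $\xi=e^{-y}$ satisfies \eqref{xi}.
\end{proof}

The second lemma is the heart of the proof. It concerns a single state.

\begin{lemma}\label{local}
Fix a polyhedral system, a state $s$ and $\eta\in(0,\infty]$. Let $\xi(\tau)$ be strictly positive vectors with $-\tau^{-1}\log\xi(\tau)\to x\in\R^{\cS}$. Let $\tilde v(\tau)$ minimize
\[
\Psi_\tau(v):=\sum_{s'}A_{ss'}(v)\frac{\xi_{s'}(\tau)}{\xi_s(\tau)}
\]
over $\Pi^\eta_\tau$, and suppose that $\Psi_\tau(\tilde v(\tau))=O(1)$ as $\tau\to\infty$. Put
\[
a=(x_s-U_s(x))^+,\qquad d=(D_s(x)-x_s)^+.
\]
Then
\begin{equation}\label{loc}
a=\min\{d,\eta\}=\lim_{\tau\to\infty}\frac1\tau\log\big(1+|\tilde v(\tau)|\big).
\end{equation}
If $a=0$, there are $v(\tau)\in\Pi$ such that
\begin{equation}\label{extract}
E_s(v(\tau))\subset\{s':x_{s'}\geq x_s\},\qquad\Psi_\tau(v(\tau))\leq\Psi_\tau(\tilde v(\tau))+o(1).
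\end{equation}
\end{lemma}

\begin{proof}
Write $b=b_s$ and $\Psi_\tau(v)=c_s+2b^\top v+R_\tau(v)$. The term $R_\tau(v)\geq0$ is a weighted sum of the squares $(\phi(v)^+)^2$. The members of $\cL_{ss'}$ carry the weight
\[
\xi_{s'}/\xi_s=e^{(x_s-x_{s'}+o(1))\tau}.
\]
By hypothesis,
\begin{equation}\label{Rb}
R_\tau(\tilde v)=-2b^\top\tilde v+O(1).
\end{equation}
Below, $\tau$ is large, and $K$ denotes positive constants that do not depend on it.

\textbf{Step 1: $1+|\tilde v|$ and $1+R_\tau(\tilde v)$ have the same order.}
By \eqref{Rb}, it suffices to prove that $|\tilde v|\leq K(1+|b^\top\tilde v|)$. This is a variant of the weight-independent bound for least squares due to Stewart \cite{St} and Todd \cite{To}.

If the bound fails, there are minimizers $v_n=\tilde v(\tau_n)$ such that $|v_n|\to\infty$ and $v_n/|v_n|\to w\in\Pi$, with $b^\top w=0$. For large $n$ we have $v_n-w\in\Pi$ and $|v_n-w|<|v_n|$. So $v_n-w$ is admissible. Consider the effect of replacing $v_n$ by $v_n-w$.
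\begin{itemize}
\item If $\phi^0(w)=0$, then $\phi$ is unchanged.
\item If $\phi^0(w)<0$, then $\phi(v_n)\to-\infty$, so $\phi^+$ remains zero for large $n$.
\item If $\phi^0(w)>0$, then $\phi(v_n)\to\infty$, so $\phi^+$ strictly decreases for large $n$.
\end{itemize}
The last case occurs, by (N). This contradicts the minimality of $v_n$.

\textbf{Step 2: The lower limit of $\tau^{-1}\log(1+|\tilde v|)$ is at least $a$.}
We may assume $a>0$, so that $U_s(x)=x_s-a$. Consider the members $\phi$ of the lists $\cL_{ss'}$ with $x_{s'}\leq x_s-a$. By the definition of $U_s$, no $v\in\Pi$ makes all of them nonpositive. The maximum of their positive parts is convex and piecewise affine, so it attains its infimum on $\Pi$. That infimum is therefore positive. Hence $R_\tau(\tilde v)\geq e^{(a-o(1))\tau}$, and Step 1 applies.

\textbf{Step 3: The upper limit is at most $\min\{d,\eta\}$.}
The bound $\eta$ is imposed by the cap. Let $\cL'$ collect the lists $\cL_{ss'}$ with $x_{s'}\leq x_s+d$. It includes $\cL_{ss}$.

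Suppose that $w\in\Pi$ and that $\phi^0(w)\leq0$ for all $\phi\in\cL'$. Then $b^\top w\geq0$. Otherwise $w$ would belong to $\cW_s$, with $x_{s'}>x_s+d\geq D_s(x)$ for all $s'\in E^0_s(w)$, contrary to the definition of $D_s$.

By Farkas' lemma, there are numbers $a_\phi\geq0$ such that $-b^\top v\leq\sum_{\phi\in\cL'}a_\phi\phi^0(v)$ for all $v\in\Pi$. The members of $\cL'$ carry weights of at least $e^{-(d+o(1))\tau}$. Consequently,
\[
-b^\top\tilde v\leq K+K\sum_{\phi\in\cL'}\phi(\tilde v)^+\leq K+e^{(d/2+o(1))\tau}R_\tau(\tilde v)^{1/2}.
\]
With \eqref{Rb}, this gives $R_\tau(\tilde v)\leq e^{(d+o(1))\tau}$, and Step 1 applies again.

\textbf{Step 4: $\min\{d,\eta\}\leq a$.}
Suppose not, and choose $\zeta$ with $a<\zeta<\min\{d,\eta\}$. Then $d>0$, so some $w\in\cW_s$ attains $D_s(x)=x_s+d$. Let $v_0$ attain $U_s(x)$. The vector $v=v_0+e^{\zeta\tau}w$ belongs to $\Pi_\tau^\eta$ for large $\tau$, and
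\[
(\phi(v)^+)^2\leq2(\phi(v_0)^+)^2+2e^{2\zeta\tau}(\phi^0(w)^+)^2.
\]
The first term vanishes unless the weight of $\phi$ is at most $e^{(a+o(1))\tau}$. The second vanishes unless the weight is at most $e^{(-d+o(1))\tau}$. Therefore
\[
\Psi_\tau(v)\leq2e^{\zeta\tau}b^\top w+e^{(a+o(1))\tau}+e^{(2\zeta-d+o(1))\tau}\longrightarrow-\infty.
\]
This contradicts the hypothesis. Steps 2--4 prove \eqref{loc}.

\textbf{Step 5: Proof of \eqref{extract}.}
Let $a=0$, and let $\cL''$ collect the lists $\cL_{ss'}$ with $x_{s'}<x_s$. Since $U_s(x)\geq x_s$, the polyhedron
\[
V=\{v\in\Pi:\phi(v)\leq0\text{ for all }\phi\in\cL''\}
\]
is nonempty. By \eqref{loc} and Step 1, both $|\tilde v|$ and $R_\tau(\tilde v)$ are at most $e^{o(\tau)}$. The weights on $\cL''$ grow exponentially. Hence there is $\zeta>0$ such that $\phi(\tilde v)^+\leq e^{-\zeta\tau}$ for all $\phi\in\cL''$.

Hoffman's theorem \cite{Ho} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. So there is $v(\tau)\in V$ with $|v(\tau)-\tilde v|\leq Ke^{-\zeta\tau}$. At $v(\tau)$, the terms from $\cL''$ vanish. All other weights are at most $e^{o(\tau)}$, so the remaining terms of $\Psi_\tau$ change by at most $e^{(-\zeta+o(1))\tau}$.
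\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
The limits exist by Lemma \ref{exist}.

\textbf{Step 1: The identity \eqref{balance} and the size of the positions.}
Apply Lemma \ref{local} to the vectors in \eqref{xi}. This gives \eqref{balance}. For $\eta=\infty$, it says that either $D_s(\Lambda)\leq\Lambda_s\leq U_s(\Lambda)$, or
\begin{equation}\label{mid}
\kappa_s>0,\qquad U_s(\Lambda)=\Lambda_s-\kappa_s,\qquad D_s(\Lambda)=\Lambda_s+\kappa_s.
\end{equation}
This proves Theorem \ref{rates}(ii). Since $\dot p_s/p_s$ is bounded, Lemma \ref{local} also applies with $\xi=p$ and $\eta=\infty$. This proves Theorem \ref{positions}(i).

\textbf{Step 2: $\Lambda^\eta$ solves \eqref{block}--\eqref{tug}.}
If $D_s(\Lambda^\eta)\leq\Lambda^\eta_s$, then \eqref{tug} is clear. Otherwise, \eqref{balance} shows that $\Lambda^\eta_s$ equals the second or the third term in the minimum.

For \eqref{block}, let $\mathbf v$ be admissible in \eqref{theta}. Let $\varrho$ be a real number smaller than both $-\pf(A_S(\mathbf v))$ and $\min_{s'\in G}\Lambda^\eta_{s'}$. The proportions $\mathbf v$ obey the cap for large $\tau$. For such $\tau$, the restriction $p_S^\eta$ of $p^\eta$ to $S$ satisfies
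\[
\dot p^\eta_S\leq A_S(\mathbf v)p^\eta_S+Ke^{-\varrho\tau}\mathbf 1.
\]
Variation of constants gives $p_S^\eta=O(e^{-\varrho\tau})$. Thus $\Lambda^\eta_s\geq\varrho$ on $S$, which proves \eqref{block}.

\textbf{Step 3: A lower bound for block rates.}
Let $S$ be a nonempty set on which $\kappa^\eta$ vanishes. Put
\[
\varrho=\min_{s\in S}\Lambda^\eta_s,\qquad G=\{s'\notin S:\Lambda^\eta_{s'}\geq\varrho\}.
\]
We claim that
\begin{equation}\label{thetalow}
\theta(S,G)\geq\varrho.
\end{equation}
By \eqref{xi} and \eqref{extract}, each $s\in S$ has proportions $v_s(\tau)\in\Pi$ with $E_s(v_s(\tau))\subset S\cup G$ and
\[
\sum_{s'\in\cS}A_{ss'}(v_s(\tau))\,\xi_{s'}(\tau)\leq(-\varrho+o(1))\,\xi_s(\tau).
\]
The terms with $s'\notin S$ are nonnegative and can be dropped. Hence $\pf(A_S(\mathbf v(\tau)))\leq-\varrho+o(1)$, and \eqref{thetalow} follows.

\textbf{Step 4: Minimality.}
We prove slightly more than Theorem \ref{rates}(i) requires. Let $\eta'\in(0,\infty]$ satisfy $\eta'\geq\max_s\kappa_s^\eta$. Let $x$ solve \eqref{block}--\eqref{tug} with $\eta'$ in place of $\eta$. We claim that $x\geq\Lambda^\eta$. By \eqref{balance}, the choice $\eta'=\eta$ is allowed.

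Suppose that $\delta=\max_s(\Lambda^\eta_s-x_s)>0$. Let $\varrho$ be the \emph{smallest} value of $\Lambda^\eta$ among the states that attain this maximum, and put
\[
S=\{s:\Lambda_s^\eta=\varrho,\ x_s=\varrho-\delta\},\qquad G=\{s'\notin S:\Lambda^\eta_{s'}\geq\varrho\}.
\]
Then $S\neq\emptyset$, and $x_{s'}>\varrho-\delta$ for every $s'\in G$.

Assume first that $k:=\kappa^\eta_s>0$ for some $s\in S$. By \eqref{balance},
\[
U_s(\Lambda^\eta)=\varrho-k,\qquad D_s(\Lambda^\eta)\geq\varrho+k.
\]
Since $x\geq\Lambda^\eta-\delta\mathbf 1$, we have $D_s(x)\geq\varrho+k-\delta$. Let $v$ attain $U_s(\Lambda^\eta)$, and let $s'\in E_s(v)$. If $\Lambda^\eta_{s'}<\varrho$, the choice of $\varrho$ gives $x_{s'}>\Lambda^\eta_{s'}-\delta\geq\varrho-k-\delta$. Otherwise $x_{s'}\geq\varrho-\delta$. Hence $U_s(x)>\varrho-k-\delta$. As $\eta'\geq k$, all three terms in \eqref{tug} strictly exceed $\varrho-\delta=x_s$. This is a contradiction.

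So $\kappa^\eta$ vanishes on $S$, and \eqref{thetalow} applies. Now \eqref{block} gives $x_s>\varrho-\delta$ for $s\in S$, which is again a contradiction. The claim and Theorem \ref{rates}(i) are proved.

\textbf{Step 5: Proof of Theorem \ref{rates}(iii).}
Let $\varrho$ be a value taken by $\Lambda$. Put $S=\{s:\Lambda_s=\varrho\}$ and $G=\{s:\Lambda_s>\varrho\}$. If $\kappa$ vanishes on $S$, then \eqref{thetalow} and \eqref{block} give $\theta(S,G)=\varrho$. Otherwise \eqref{mid} exhibits $\varrho$ as the midpoint of two other values of $\Lambda$.

Consider a Markov chain on the set of these values. It stops at the values of the first kind. From any other value, it moves to the two endpoints just found, with probability $1/2$ each. Repeated upward moves end at a value of the first kind, so the chain stops almost surely. It is a bounded martingale, and its absorption probabilities are rational. This gives the required convex combination.

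\textbf{Step 6: Proof of Theorem \ref{positions}(ii) and (iii).}
Let $s\in S$ and $\theta(S,\emptyset)>-\infty$. By \eqref{block}, $\Lambda\geq\theta(S,\emptyset)$ on $S$. Also, $E_s(v)\subset S$ for some $v$. Therefore
\[
\theta(S,\emptyset)\leq\min\{\Lambda_s,U_s(\Lambda)\}=\Lambda_s-\kappa_s.
\]
If $\kappa=0$, apply \eqref{thetalow} to $S=\{s':\Lambda_{s'}\geq\Lambda_s\}$, for which $G=\emptyset$. This gives $\Lambda_s^{\rm c}\geq\Lambda_s$, and (ii) follows.

The vector $\Lambda$ solves \eqref{block}--\eqref{tug} for every $\eta$, so $\Lambda^\eta\leq\Lambda$. If $\kappa_s>\eta$, then \eqref{balance} and \eqref{mid} give
\[
\Lambda^\eta_s\leq U_s(\Lambda^\eta)+\eta\leq U_s(\Lambda)+\eta=\Lambda_s-(\kappa_s-\eta).
\]
If $\eta\geq\max_s\kappa_s$, apply Step 4 with $(\infty,\eta)$ in place of $(\eta,\eta')$ and with $x=\Lambda^\eta$. This gives $\Lambda^\eta\geq\Lambda$, and (iii) follows.
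\end{proof}

\begin{example}
Prohibiting short sales does not remove the tug-of-war. Take the market of Example \ref{walk} with $\Pi=\R_+$, and write $x_i=\Lambda^\eta_{(i,-)}$. The minimizers in the states $(1,-)$ and $(\ell,-)$ are $0$ and $1$. So again $x_1=\min\{1,x_2\}$ and $x_\ell=2$.

For $1<i<\ell$, every $v\geq0$ is exposed to exactly the states $(i-1,-)$ and $(i+1,-)$. Every $w>0$ is a pure bet, exposed only to $(i+1,-)$. With $d_i=x_i-x_{i-1}$, the identity \eqref{balance} becomes
\[
\max\{d_i,-d_{i+1},0\}=\min\{d_{i+1}^+,\eta\}.
\]
This forces $d_{i+1}\geq0$, and then reduces to \eqref{incr}. Hence \eqref{walkrates} holds for the states $(i,-)$. In each interior regime, the optimal long position grows like $e^{(1+o(1))T/(\ell-1)}$.
\end{example}

\section{Conclusions}\label{sec:con}

For time-independent coefficients and a constant interest rate, we have determined the exponential growth rates of the efficient frontier and of the optimal positions under regime-switching-induced price shocks. Optimized Perron eigenvalues describe the rates when there are no pure bets. In general they must be combined through a tug-of-war, and the resulting problem contains all stopping simple stochastic games.

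Two cases are not covered. With a regime-dependent interest rate, the unconstrained frontier also involves the two linear equations of \cite{SX}, whose long-run behaviour we have not studied. Under no-shorting with infinitely many micro-level jump sizes, the system need not be polyhedral, and our uses of Farkas' lemma, Hoffman's theorem and definability would need replacements.

\end{document}
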